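# Nondiagonal scaling matrices and error bounds for linear complementarity problems of $GSDD_1^+$ matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a real $GSDD_1^+$ matrix with positive diagonal entries, and let $\beta(M)$ be the Chen–Xiang error constant of its linear complementarity problem in the infinity norm. The bound of Geng, Sun, Wang and Zhao for $\beta(M)$ depends only on the moduli of the entries, and every such bound can be arbitrarily large while $\beta(M)$ stays fixed. Using nondiagonal scaling matrices, we construct a polynomial-time computable bound $B(M)$ that never exceeds any such bound and satisfies $\beta(M)\le B(M)\le 24\beta(M)^2$. We also give a sharp closed-form bound that needs one matrix inversion. Both results extend to all real $H$-matrices with positive diagonal entries, where the exponent becomes an integer called the depth. Unless $\mathrm P=\mathrm{NP}$, the exponent of any polynomial-time bound must exceed $1$ for $GSDD_1^+$ matrices and must grow linearly with the depth.

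*Mathematics subject classification* (2020): 15A60, 90C33, 65F35, 68Q17.

*Keywords and phrases:* $H$-matrices, $GSDD_1^+$ matrices, scaling matrices, infinity norm bound, linear complementarity problems.

## 1. Introduction

All matrices in this paper are real. Let $N=\{1,\dots,n\}$ and $e=(1,\dots,1)^T$. Inequalities, moduli, maxima and minima of vectors and matrices are taken entrywise, and $\|\cdot\|$ is the infinity norm. For $M=(m_{ij})\in\mathbb R^{n\times n}$ and $J\subseteq N$, put

$$r_i^J(M)=\sum_{j\in J\setminus\{i\}}|m_{ij}|,\qquad s_i(M)=m_{ii}-r_i^N(M),\qquad s(M)=(s_i(M))_{i\in N}.$$

A matrix with positive diagonal is strictly diagonally dominant (SDD) if $s(M)>0$. The comparison matrix $\mu(M)$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. We call $M$ an $H$-matrix if $\mu(M)$ has a nonnegative inverse, and an $H_+$-matrix if its diagonal is also positive. Every $H_+$-matrix is a $P$-matrix, that is, its principal minors are positive [1, 4].

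For a $P$-matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP)

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0$$

has a unique solution $x^*$. Write $M_D=I-D+DM$, where $D=\operatorname{diag}(d)$. Chen and Xiang [3] proved that, for all $x\in\mathbb R^n$,

$$\|x-x^*\|\le\beta(M)\,\|\min\{x,Mx+q\}\|,\qquad \beta(M)=\max_{d\in[0,1]^n}\|M_D^{-1}\|. \tag{1}$$

The maximum is attained at one of the $2^n$ vertices of the cube [7], and the analogous constant for absolute value equations is NP-hard to compute [15]. Computable upper bounds are known for general $H_+$-matrices [3, 9] and for subclasses such as CKV-type matrices [5], $GSDD_1$ matrices [6] and the following class.

**DEFINITION 1.** [10] Let $M$ have positive diagonal entries, and suppose that $N_1=\{i:s_i(M)\le0\}$ and $N_2=\{i:s_i(M)>0\}$ are nonempty. Put

$$\kappa=\max_{i\in N_2}\frac{r_i^{N_1}(M)}{m_{ii}-r_i^{N_2}(M)},\qquad R_i=\kappa\, r_i^{N_2}(M)+r_i^{N_1}(M)\quad(i\in N_2).$$

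Then $M$ is a $GSDD_1^+$ matrix if, for all $i\in N_2$ and $j\in N_1$,

$$\Big(R_i-\sum_{t\in N_2\setminus\{i\}}|m_{it}|\frac{R_t}{m_{tt}}\Big)\big(m_{jj}-r_j^{N_1}(M)\big)>r_i^{N_1}(M)\sum_{t\in N_2}|m_{jt}|\frac{R_t}{m_{tt}}. \tag{2}$$

The upper bounds just cited are *modulus bounds*: their hypotheses and their values do not depend on the signs of the off-diagonal entries. A modulus bound for $M$ also applies to $\mu(M)$, so it is at least $\beta(\mu(M))$. There are $GSDD_1^+$ matrices with $\beta(M)=3$ and $\beta(\mu(M))$ arbitrarily large (Example 1). Bounds that use signs exist under other hypotheses, for instance for $B$-matrices [8].

We improve the error bound of Geng, Sun, Wang and Zhao [10, Theorem 9] beyond the barrier $\beta(\mu(M))$. For a nonsingular matrix $M$, define

$$\delta=\max\{0,-s(M)\},\qquad g=\|M^{-1}\|,\qquad \theta=\big\|\,|M^{-1}|\,\delta\,\big\|. \tag{3}$$

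For every $GSDD_1^+$ matrix with positive diagonal, we construct a number $B(M)$, computable by linear programming, such that

$$\beta(M)\le B(M)\le\min\big\{\beta(\mu(M)),\ \ 2(1+g)(1+\theta)-1,\ \ 24\,\beta(M)^2\big\}.$$

The proof extends the scaling argument of García-Esnaola and Peña [9] to scaling matrices that are not diagonal.

Section 2 introduces the depth of an $H_+$-matrix, which is at most two for $GSDD_1^+$ matrices. Section 3 constructs and estimates $B(M)$ for every depth. Section 4 gives the resulting error bound and examples. Section 5 shows that the closed-form bound is sharp and limits what any polynomial-time bound can achieve.

## 2. $GSDD_1^+$ matrices and the depth of an $H_+$-matrix

For an $H_+$-matrix $M$ we abbreviate $\mu=\mu(M)$. Every principal submatrix of $\mu$ has a nonnegative inverse [1]. If $w\ge0$ and $W=\operatorname{diag}(w)$, then $s(MW)=\mu w$. We begin with two standard facts.

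**LEMMA 1.** *Let $M$ be an $H_+$-matrix.*

(i) *If $\mu y\le\mu u$ on $J\subseteq N$ and $y\le u$ outside $J$, then $y\le u$.*

(ii) *If row $i$ of $MY$ is zero, then $(\mu|Y|e)_i\le0$.*

*Proof.* The off-diagonal entries of $\mu$ are nonpositive, so the hypotheses of (i) give $\mu_{JJ}(u-y)_J\ge0$. Multiplying by $\mu_{JJ}^{-1}\ge0$ proves (i). For (ii), sum the inequalities $m_{ii}|y_{it}|\le\sum_{j\ne i}|m_{ij}||y_{jt}|$ over $t$. □

**DEFINITION 2.** Let $M$ be an $H_+$-matrix and $U_0=\emptyset$. For $\ell=1,2,\dots$, define the vector $v^\ell$ and the set $U_\ell$ by

$$v^\ell_i=1\ \ (i\notin U_{\ell-1}),\qquad(\mu v^\ell)_i=0\ \ (i\in U_{\ell-1}),\qquad U_\ell=\{i:(\mu v^\ell)_i\ge0\}.$$

The first index $k$ with $U_k=N$ is the *depth* of $M$.

**LEMMA 2.** *The sets $U_\ell$ increase strictly until they reach $N$, so $k\le n$. Moreover,*

$$e=v^1\ge v^2\ge\dots\ge v^k\ge0,$$

*and the vector $\delta^\ell=\max\{0,-\mu v^\ell\}$ vanishes on $U_\ell$ and satisfies $\delta^\ell\le\delta$.*

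*Proof.* Clearly $U_{\ell-1}\subseteq U_\ell$. If $U_\ell=U_{\ell-1}\ne N$, then $\mu v^\ell\le0$ and hence $v^\ell\le0$. This is impossible, since $v^\ell$ has an entry equal to $1$.

Lemma 1(i) with $J=U_\ell$ gives $0\le v^{\ell+1}\le v^\ell$. The vector $\delta^\ell$ vanishes on $U_\ell$ by definition. For $i\notin U_\ell$ we have $v_i^\ell=1$ and $v^\ell\le e$, so $(\mu v^\ell)_i\ge s_i(M)$. Thus $\delta^\ell\le\delta$. □

**THEOREM 1.** [10, Theorem 3] *If $M$ is a $GSDD_1^+$ matrix, then there is a vector $u>0$ with $u_i=1$ for $i\in N_1$ and $\mu(M)u>0$. In particular, $M$ is an $H$-matrix.*

**COROLLARY 1.** *A $GSDD_1^+$ matrix with positive diagonal has depth at most two.*

*Proof.* We may assume $U_1\ne N$. Since $N\setminus U_1\subseteq N_1$, the vectors $u$ and $v^2$ equal $1$ outside $U_1$. Lemma 1(i) gives $v^2\le u$. Hence $(\mu v^2)_i\ge(\mu u)_i>0$ for $i\notin U_1$, and $U_2=N$. □

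**REMARK 1.** Depth at most two is close to Kolotilina's SSDD condition [13], which requires the Schur complement of $\mu(M)$ with respect to a set of dominant rows to be SDD. The repeated enlargement of $U_\ell$ resembles Chandrasekaran's algorithm [2].

The next lemma supplies the matrices needed in Section 5.

**LEMMA 3.** *Let $M$ be a block lower triangular $H_+$-matrix with diagonal blocks $M_{11},\dots,M_{kk}$.*

(i) *If $s(M_{\ell\ell})\ge0$ for all $\ell$, then $M$ has depth at most $k$.*

(ii) *Let $k=2$. Suppose that $s(M_{11})\ge\sigma e$ and $s(M_{22})\ge\sigma e$ with $\sigma>0$, and that $s_i(M)\le0$ for every $i$ in the second block. Let $0<\eta<\sigma$ and $\eta\|M_{21}\|<\sigma^2$. Replacing one column of the zero block $M_{12}$ by $\eta e$ gives a $GSDD_1^+$ matrix.*

*Proof.* (i) Suppose that $U_{\ell-1}\neq N$ contains the first $\ell-1$ blocks. By triangularity, $v^\ell$ vanishes on these blocks. If $i$ lies in block $\ell$ but not in $U_{\ell-1}$, then $(\mu v^\ell)_i\ge s_i(M_{\ell\ell})\ge0$. So $U_\ell$ contains the first $\ell$ blocks, and induction applies.

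(ii) For the new matrix, $N_2$ is the first block and $N_1$ is the second. The definition of $\kappa$ gives $R_t/m_{tt}\le\kappa\le\eta/\sigma$. Hence the first factor in (2) is at least $R_i-\kappa r_i^{N_2}=\eta$, and the left side of (2) is at least $\eta\sigma$. The right side is at most $\eta^2\|M_{21}\|/\sigma<\eta\sigma$. □

## 3. Infinity norm bound for the inverse of $I-D+DM$

We first recall a form of Varah's bound [14].

**LEMMA 4.** *If $s(Z)\ge|b|$, then $Zz=b$ has a solution with $\|z\|\le1$.*

*Proof.* For $\varepsilon>0$ the matrix $Z+\varepsilon I$ is SDD. Let $z_\varepsilon=(Z+\varepsilon I)^{-1}b$. At an index $i$ where $|z_\varepsilon|$ is largest,

$$(s_i(Z)+\varepsilon)\|z_\varepsilon\|\le|b_i|\le s_i(Z).$$

Thus $\|z_\varepsilon\|\le1$, and any limit point as $\varepsilon\to0$ is a solution. □

When $M_D$ is nonsingular, put

$$P_D=M_D^{-1}DM=I-M_D^{-1}(I-D). \tag{4}$$

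We scale $M$ by a matrix $W+X$, where $W=\operatorname{diag}(w)$ and $X$ is arbitrary.

**LEMMA 5.** *Let $d\in[0,1]^n$ and let $M_D$ be nonsingular. If*

$$|b|\le(I-D)w+D\,s\big(M(W+X)\big),$$

*then $M_D^{-1}b=Wz+P_DXz$ for some $z$ with $\|z\|\le1$.*

*Proof.* Let $Z=(I-D)W+DM(W+X)$. The hypothesis says that $s(Z)\ge|b|$, so Lemma 4 gives $Zz=b$ with $\|z\|\le1$. The conclusion follows from $M_D(W+P_DX)=M_DW+DMX=Z$. □

The case $X=0$ is the argument of [9]. To use $X\ne0$ we must control $P_D$, and the vectors $v^\ell$ let us do so recursively.

**DEFINITION 3.** Let $M$ be an $H_+$-matrix of depth $k$. Put $c_k=2$ and, for $\ell=k-1,\dots,1$,

$$c_\ell=1+\min\Big\{\|w\|+c_{\ell+1}\xi:\ \ w\ge v^\ell,\ \ \xi\ge0,\ \ |X|e\le\xi v^{\ell+1},\ \ s\big(M(W+X)\big)\ge0\Big\}. \tag{5}$$

Then define

$$B(M)=\min\Big\{\|w\|+\sum_{\ell=1}^kc_\ell\xi_\ell:\ \ w\ge e,\ \ \xi_\ell\ge0,\ \ |X|e\le\sum_{\ell=1}^k\xi_\ell v^\ell,\ \ s\big(M(W+X)\big)\ge e\Big\}. \tag{6}$$

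The minima are over $w\in\mathbb R^n$, $X\in\mathbb R^{n\times n}$ and the scalars $\xi$ or $\xi_\ell$.

With auxiliary variables for the moduli, (5) and (6) are linear programs with $O(n^2)$ variables and constraints, and their objectives are nonnegative. The constants $c_\ell$ occur only in the objectives. For rational $M$, all optimal vertices therefore have size polynomial in the size of $M$, and $B(M)$ is computable in polynomial time.

**LEMMA 6.** *The programs (5) and (6) are feasible, and*

$$2\le c_\ell\le2+\theta c_{\ell+1}\quad(\ell<k),\qquad B(M)\le c_1(1+g)-1. \tag{7}$$

*Proof.* In (5), take $w=v^\ell$ and $X=M^{-1}\operatorname{diag}(\delta^\ell)$. Then

$$s\big(M(W+X)\big)=\mu v^\ell+\delta^\ell\ge0.$$

The vector $y=|X|e=|M^{-1}|\delta^\ell$ satisfies $y\le\theta e$. The rows of $MX$ indexed by $U_\ell$ vanish, so $\mu y\le0$ on $U_\ell$ by Lemma 1(ii). Lemma 1(i) now gives $y\le\theta v^{\ell+1}$. Thus $\xi=\theta$ is feasible and $c_\ell\le2+\theta c_{\ell+1}$. Every feasible $w$ has $\|w\|\ge\|v^\ell\|=1$, so $c_\ell\ge2$.

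If $k\ge2$, let $(w,X,\xi)$ be optimal in (5) for $\ell=1$. Replacing $X$ by $X+M^{-1}$ adds $e$ to $s(M(W+X))$, and $|X+M^{-1}|e\le gv^1+\xi v^2$. This gives a feasible point of (6) with value

$$\|w\|+c_2\xi+c_1g=c_1(1+g)-1.$$

If $k=1$, the point $w=e$, $X=M^{-1}$, $\xi_1=g$ is feasible in (6) and has value $1+2g$. □

**THEOREM 2.** *Every $H_+$-matrix satisfies $\beta(M)\le B(M)$.*

*Proof.* Fix $d\in[0,1]^n$. The matrix $M_D$ is nonsingular, because $\mu u>0$ with $u>0$ implies $\mu(M_D)u>0$. We prove by downward induction on $\ell$ that

$$|y|\le v^\ell\quad\Longrightarrow\quad\|P_Dy\|\le c_\ell. \tag{8}$$

Suppose that $|y|\le v^\ell\le w$ and $s(M(W+X))\ge0$. Lemma 5 with $b=(I-D)y$, together with (4), gives

$$P_Dy=y-Wz-P_DXz,\qquad\|z\|\le1. \tag{9}$$

For $\ell=k$ we may take $w=v^k$ and $X=0$, and (9) gives $\|P_Dy\|\le2$. For $\ell<k$, take an optimal point of (5). Then $|Xz|\le\xi v^{\ell+1}$, and the induction hypothesis gives

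$$\|P_Dy\|\le1+\|w\|+c_{\ell+1}\xi=c_\ell.$$

This proves (8).

Now take any feasible point of (6), and let $\|b\|\le1$. By Lemma 5, $M_D^{-1}b=Wz+P_DXz$ with $\|z\|\le1$. Since $|Xz|\le\sum_\ell\xi_\ell v^\ell$, we can split $Xz=\sum_\ell y^\ell$ with $|y^\ell|\le\xi_\ell v^\ell$. By (8),

$$\|M_D^{-1}b\|\le\|w\|+\sum_{\ell=1}^kc_\ell\xi_\ell.\qquad\square$$

We next estimate $B(M)$ from above in three ways.

**THEOREM 3.** *Let $M$ be an $H_+$-matrix of depth $k$. Then*

(i) $B(M)\le\beta(\mu(M))$;

(ii) $B(M)\le2(1+g)(1+\theta+\dots+\theta^{k-1})-1$;

(iii) $B(M)\le4\cdot6^{k-1}\beta(M)^k$.

*Proof.* (i) Since $\mu$ is a $P$-matrix, the LCP with data $\mu$ and $\mu e-e$ has a solution $x$. The vector $w=e+x$ satisfies $w\ge e$ and $\mu w\ge e$, and in each row at least one of these is an equality. Hence $(I-D+D\mu)w=e$ for some $d\in\{0,1\}^n$, and $\|w\|\le\beta(\mu)$. This $w$, with $X=0$ and all $\xi_\ell=0$, is feasible in (6).

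(ii) This follows from (7) and $c_k=2$.

(iii) Write $\beta=\beta(M)$. Taking $D=0$ and $D=I$ shows that $\beta\ge\max\{1,g\}$. Fix $\ell<k$. We construct a feasible point of (5) whose value is controlled by $\beta$. Put

$$v=v^\ell,\qquad v'=v^{\ell+1},\qquad T=2\beta-1\ge1,\qquad u=v+Tv',\qquad J=\{i:Tv'_i\ge v_i\}.$$

These definitions have three consequences:

- $\mu u\ge0$ on $U_\ell$.
- If $i\notin U_\ell$, then $v_i=v_i'=1$, so $i\in J$ and $u_i=2\beta$.
- If $i\notin J$, then $u_i\le2v_i\le2$.

Let $d$ be the indicator vector of $J$, and put

$$Y=M_D^{-1}(I-D)\operatorname{diag}(u),\qquad y=|Y|e.$$

Then $\|Y\|\le2\beta$. For $i\in J$, row $i$ of $MY$ is zero. For $i\notin J$, row $i$ of $Y$ equals row $i$ of $\operatorname{diag}(u)$.

We claim that $y\le u$. Outside $J$ we have $y_i=u_i$, and outside $U_\ell$ we have $y_i\le2\beta=u_i$. On $J\cap U_\ell$, Lemma 1(ii) gives $\mu y\le0\le\mu u$. The claim follows from Lemma 1(i).

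For $i\in J$ we have $s_i(MY)=0$. If $i\notin J$, then $i\in U_\ell$ and

$$s_i(MY)\ge m_{ii}u_i-\sum_{j\ne i}|m_{ij}|y_j\ge(\mu u)_i\ge0.$$

Thus $s(MY)\ge0$.

Let $w_i=v_i$ for $i\in J$ and $w_i=u_i$ for $i\notin J$, and put $X=Y-W$. Then $w\ge v$ and $\|w\|\le2$. The rows of $X$ outside $J$ vanish, while for $i\in J$,

$$(|X|e)_i\le u_i+v_i=2v_i+Tv_i'\le3Tv_i'.$$

So $(w,X,3T)$ is feasible in (5), and

$$c_\ell\le3+(6\beta-3)c_{\ell+1}\le6\beta\,c_{\ell+1}.$$

It follows that $c_1\le2(6\beta)^{k-1}$. Finally, (7) and $1+g\le2\beta$ give (iii). □

When $\theta<1$, the bound in (ii) has a finite limit as $k\to\infty$. This limit is valid even without the $H$-matrix hypothesis.

**THEOREM 4.** *Let $M$ be any nonsingular real matrix with $\theta<1$. Then $M$ is a $P$-matrix and*

$$\beta(M)\le\frac{2(1+g)}{1-\theta}-1.$$

*Proof.* Suppose that $M_D$ is nonsingular. Lemma 5 with $W=I$ and $X=M^{-1}\operatorname{diag}(\delta)$ gives (9) for every $y$ with $\|y\|\le1$. Hence $\|P_D\|\le2+\theta\|P_D\|$. Applying Lemma 5 again, with $W=I$ and $X=M^{-1}\operatorname{diag}(e+\delta)$, we obtain

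$$\|M_D^{-1}\|\le1+\frac{2(g+\theta)}{1-\theta}=\frac{2(1+g)}{1-\theta}-1.$$

The set of $d\in[0,1]^n$ for which $M_D$ is nonsingular is relatively open and contains $0$. The uniform bound shows that it is also closed, so it is the whole cube. By continuity, $\det M_D>0$ on the cube. The values at the nonzero vertices are the principal minors of $M$. □

## 4. Error bound for the LCP of a $GSDD_1^+$ matrix

We recall the result on which the earlier bound rests.

**THEOREM 5.** [9] *If $M$ is an $H_+$-matrix, $u>0$ and $\mu(M)u>0$, then*

$$\beta(M)\le\max\Big\{\frac{\|u\|}{\min_i(\mu(M)u)_i},\ \frac{\|u\|}{\min_iu_i}\Big\}.$$

Theorem 9 of [10] is obtained by applying this to a one-parameter family of the vectors in Theorem 1. Our main result is the following improvement.

**THEOREM 6.** *Let $M\in\mathbb R^{n\times n}$ be a $GSDD_1^+$ matrix with positive diagonal entries. For all $q,x\in\mathbb R^n$, the solution $x^*$ of the LCP satisfies*

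$$\|x-x^*\|\le B(M)\,\|\min\{x,Mx+q\}\|,$$

*and, with $g$ and $\theta$ as in (3),*

$$\beta(M)\le B(M)\le\min\big\{\beta(\mu(M)),\ \ 2(1+g)(1+\theta)-1,\ \ 24\,\beta(M)^2\big\}. \tag{10}$$

*In particular, $B(M)$ does not exceed any modulus bound. This includes the bound of [10, Theorem 9] for every admissible value of its parameter.*

*Proof.* By Corollary 1 the depth is at most two, so the inequalities follow from (1) and Theorems 2 and 3. A modulus bound has the same value at $M$ and at $\mu(M)$, and is therefore at least $\beta(\mu(M))$. □

**REMARK 2.** The formula of [10] costs $O(n^2)$ operations for a fixed parameter, and the new bounds cost more. The closed form $2(1+g)(1+\theta)-1$ needs one inversion, and $B(M)$ needs at most two linear programs. These need not be solved to optimality, since the proof of Theorem 2 gives a valid bound from any feasible points.

**EXAMPLE 1.** Let

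$$M=\begin{pmatrix}1&2\\-t&1\end{pmatrix},\qquad0<t<\tfrac12.$$

Here $N_1=\{1\}$, $N_2=\{2\}$ and $R_2=t$. Condition (2) reads $t>2t^2$, so $M$ is a $GSDD_1^+$ matrix. Since

$$\|M_D^{-1}\|=\frac{\max\{1+2d_1,\,1+td_2\}}{1+2td_1d_2},$$

we have $\beta(M)=3$. Every modulus bound is at least $\|\mu(M)^{-1}\|=3/(1-2t)$, which is unbounded as $t\to\frac12$. In contrast, $g=3/(1+2t)$ and $\theta=1/(1+2t)$ stay bounded. For $t=0.4999$, every modulus bound is at least $15000$, while the closed form in (10) is less than $6.51$.

For $t=1$ the matrix is no longer an $H$-matrix. Theorem 4 still applies and gives the bound $5$, against the true value $3$.

**EXAMPLE 2.** For the matrix

$$M=\begin{pmatrix}39.8&1.3&-2.1&-1&2.2\\0&10.02&4.1&3.9&-6\\19.9&-2&33&-4&8\\0&4&-6&20&-2\\-30&-4&2&0&39.8\end{pmatrix},$$

the bound reported in [10, Example 9] is $27.0525$. Here a better diagonal scaling already suffices. The vector $w=(1,\,1.54,\,1.1,\,1,\,1)^T$ satisfies $\mu(M)w\ge e$, so it is feasible in (6) with $X=0$. The choice $d=(0,1,0,0,0)^T$ gives $\beta(M)\ge15/10.02$. Therefore

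$$1.49<\beta(M)\le B(M)\le1.54.$$

## 5. Sharpness of the bounds

The first result shows that the closed forms in Theorem 3(ii) and in (10) cannot be replaced by smaller continuous functions of $g,\theta>0$.

**THEOREM 7.** *Let $k\ge2$ and $g_0,\theta_0>0$. There is a sequence of $H_+$-matrices of order $2k$ and depth at most $k$ along which*

$$g\to g_0,\qquad\theta\to\theta_0,\qquad\beta(M)\to2(1+g_0)\sum_{j=0}^{k-1}\theta_0^j-1.$$

*For $k=2$, the sequence can be chosen to consist of $GSDD_1^+$ matrices.*

*Proof.* For $0<\rho\le1$ and $t>0$, let $M(\rho,t)$ be the matrix of the linear forms

$$\frac{x_\ell+\rho y_\ell-\theta_0(x_{\ell-1}-y_{\ell-1})}{2g_0},\qquad t\big(y_\ell-\rho x_\ell+(1-\rho)x_{\ell-1}\big),\qquad\ell=1,\dots,k,$$

in the variables $x_1,y_1,\dots,x_k,y_k$, where $x_0=y_0=0$. For $\rho<1$ this matrix is block lower triangular with SDD diagonal blocks. It is thus an $H_+$-matrix, and its depth is at most $k$ by Lemma 3(i). If $k=2$ and $1-2\theta_0\le\rho<1$, it is a limit of $GSDD_1^+$ matrices by Lemma 3(ii).

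Now let $\rho=1$. If the two forms with index $\ell$ take the values $b_\ell$ and $b_\ell'$, and $b_0'=0$, then

$$y_\ell-x_\ell=b_\ell'/t,\qquad x_\ell+y_\ell=2g_0b_\ell-\theta_0b_{\ell-1}'/t.$$

So $M(1,t)$ is nonsingular and $g=g_0+(1+\theta_0)/(2t)$. The vector $\delta$ equals $\theta_0/g_0$ in the rows of $x_2,\dots,x_k$ and is zero elsewhere. Hence $\theta=\theta_0$.

Take $d_i=1$ in the rows of the $x_\ell$ and $d_i=0$ in the rows of the $y_\ell$. Then $M(1,t)_D$ is nonsingular. Solve the system with right side $1$ in the former rows and $-1$ in the latter. We get $y_\ell=-1$ and

$$x_1+1=2(1+g_0),\qquad x_\ell+1=2(1+g_0)+\theta_0(x_{\ell-1}+1)\quad(\ell\ge2).$$

Consequently

$$\|M(1,t)_D^{-1}\|\ge x_k=2(1+g_0)\sum_{j=0}^{k-1}\theta_0^j-1.$$

For this fixed $D$, the quantities $g$, $\theta$ and $\|M_D^{-1}\|$ are continuous at $M(1,t)$. Let $t\to\infty$, and for each $t$ choose a matrix of the required class sufficiently close to $M(1,t)$. This gives the limits of $g$ and $\theta$ and the required lower bound for $\liminf\beta(M)$. Theorems 2 and 3(ii) give the matching upper bound. □

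The next result shows that the power of $\beta(M)$ in Theorem 3(iii) cannot be avoided. We use the following consequence of the PCP theorem; see [11]. Let $\phi$ be the largest fraction of the edges of a graph that cross a cut. There are rational constants $0<\phi_0<\phi_1\le1$ for which it is NP-hard to distinguish $\phi\le\phi_0$ from $\phi\ge\phi_1$. Put

$$\gamma=\frac{\log(\phi_1/\phi_0)}{\log(4/\phi_0)}>0.$$

**THEOREM 8.** *Fix $k\ge2$, $C\geq1$ and $1\le p<1+\gamma(k-1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a number in $[\beta(M),\,C\beta(M)^p]$ for every rational $H_+$-matrix $M$ of depth at most $k$. For $k=2$, this remains true when the input is restricted to $GSDD_1^+$ matrices with $|N_1|=1$.*

*Proof.* Given a graph with $m\ge1$ edges, we build a lower triangular matrix $M$ and describe its rows as linear forms. Throughout, the variables solve a system with matrix $M_D$ and a right side of norm at most $1$.

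*Step 1: one unit.* A unit with input variable $u$ has a variable $x_i$ for each vertex, a variable $y_{ij}$ for each of the $2m$ oriented edges, and an output variable $o$. Its rows are

$$x_i-u,\qquad y_{ij}-\tfrac12(x_i-x_j),\qquad o-\frac1{2m}\sum_{(i,j)}y_{ij}.$$

Forward substitution shows that every variable of the unit has modulus at most $|u|+3$, and that

$$|o-\lambda u|\le3,\qquad\lambda=\frac{d_o}{4m}\sum_{(i,j)}d_{ij}(d_i-d_j).$$

Moreover, $o=\lambda u$ if the right side vanishes on the unit. A convex function on a cube attains its maximum at a vertex, so

$$|\lambda|\le\frac1{4m}\sum_{\{i,j\}}|d_i-d_j|\le\frac\phi4.$$

We get $\lambda=\phi/4$ by taking $(d_i)$ to be the indicator of one side of a maximum cut, $d_{ij}=\max\{0,d_i-d_j\}$ and $d_o=1$.

Connect $L$ units in series, each output being the next input. Since $\phi/4\le1/4$, the output of this chain has modulus at most $(\phi/4)^L|u|+4$. All its variables have modulus at most $|u|+7$.

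*Step 2: the matrix.* Let $K=\frac12(4/\phi_0)^L\ge2$, and introduce variables $z_1,\dots,z_k$. The row of $z_1$ is $z_1/K$. For $\ell<k$, attach a chain with input $z_\ell$ and output $o_\ell$, and give $z_{\ell+1}$ the row $z_{\ell+1}/K-o_\ell$.

The resulting matrix is lower triangular with positive diagonal, so it is an $H_+$-matrix. Group each $z_\ell$ with the chain that it feeds, and let $z_k$ form the last block. By Lemma 3(i), the depth is at most $k$.

Since $1-d+d/K\ge1/K$ for $0\le d\le1$, we have

$$|z_1|\le K,\qquad|z_{\ell+1}|\le K(|o_\ell|+1)\le K(\phi/4)^L|z_\ell|+5K. \tag{11}$$

If $\phi\le\phi_0$, then $K(\phi/4)^L\le\frac12$. Hence $|z_\ell|\le10K$ for all $\ell$, and

$$\beta(M)\le10K+7\le14K.$$

If $\phi\ge\phi_1$, choose $\lambda=\phi/4$ in every unit and $d_i=1$ in the rows of the $z_\ell$. Take the right side equal to $1$ in the row of $z_1$ and zero elsewhere. Since $(\phi_1/\phi_0)^L=(2K)^\gamma$, we obtain

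$$\beta(M)\ge z_k\ge K\Big(\tfrac12(\phi_1/\phi_0)^L\Big)^{k-1}\ge2^{1-k}K^{1+\gamma(k-1)}.$$

Choose $L$, independently of the graph, so large that

$$C(28K)^p<2^{-k}K^{1+\gamma(k-1)}. \tag{12}$$

The matrix has polynomial size, and any number in $[\beta(M),C\beta(M)^p]$ distinguishes the two cases.

*Step 3: $GSDD_1^+$ matrices.* Let $k=2$. By (11), $\beta(M)\le K(K+5)$ for every graph. Put $\sigma=1/(4K(K+5))$ and $\eta=\sigma^2/2$. Add $\sigma$ to each diagonal entry of the first block, and insert $\eta$ in the column of $z_2$ in each row of that block. By Lemma 3(ii), the new matrix $M'$ is a $GSDD_1^+$ matrix with $|N_1|=1$.

We have $\|M'-M\|\,\beta(M)\le\frac12$, so the standard perturbation estimate for inverses gives

$$\tfrac12\beta(M)\le\beta(M')\le2\beta(M).$$

By (12), the two cases are still distinguished. □

## Conclusions

Nondiagonal scaling matrices give an LCP error bound for $H_+$-matrices that uses the signs of the entries and is never worse than a modulus bound. For $GSDD_1^+$ matrices with positive diagonal it is at most $24\beta(M)^2$ in every dimension, and it yields the sharp inequality $1+\beta(M)\le2(1+g)(1+\theta)$.

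Unless $\mathrm P=\mathrm{NP}$, no polynomial-time bound is controlled by a fixed power of $\beta(M)$ on all $H_+$-matrices. Under the same assumption, the infimum of the attainable exponents at depth $k\geq2$ lies between $1+\gamma(k-1)$ and $k$. We have not determined its exact value, even for $GSDD_1^+$ matrices.
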